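# Location-Scale Depth as a Halfspace Depth Beyond the Student Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mizera and Müller attached a location-scale depth to a working density $f$, and showed that for Gaussian and $t$ densities it is the halfspace depth in the Poincaré plane. This paper extends their theorem to every positive, continuously differentiable $f$ with strictly convex reciprocal. The semicircles are replaced by copies of one explicit curve, the arch of $f$. Convexity of $1/f$ is necessary for a representation of this type. Within our class, the depth contours are connected for all data if and only if the arch is concave. A strictly concave arch, such as that of the logistic or slash density, gives a geodesic halfspace depth in a quasihyperbolic plane. Two depths in the class agree up to reparametrization exactly when their arches are proportional. Up to reparametrization, only the Student depth is Möbius equivariant, and only it can be continuously transformed into the bivariate Tukey depth. Finally, an inversion formula shows that each depth in the class, the Student depth included, determines every probability measure on the line.

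*Key words and phrases.* Characterization of distributions; Depth contours; Location-scale model; Möbius equivariance; Quasihyperbolic plane.

## 1. Introduction

This paper studies the geometry of the location-scale depth of Mizera and Müller (2004). That depth depends on a working density $f$. Their central result, Theorem 3, concerns Gaussian and $t$ densities: the resulting Student depth is the halfspace depth in the Poincaré plane. For other densities, they asked whether the depths might be equivalent up to reparametrization. They also left open whether the Student depth determines the underlying distribution.

We extend their theorem and answer both questions for all positive, continuously differentiable $f$ such that $1/f$ is strictly convex. Section 2 gives the halfspace representation and shows that convexity of $1/f$ cannot be dropped. Section 3 finds the exact conditions under which contours are connected and two points lie on only one line; in the latter case, the lines are the geodesics of an invariant metric. Section 4 classifies the depths up to reparametrization. In particular, the Student, logistic and slash depths are pairwise inequivalent, and the last two cannot be reduced to the Tukey depth by a continuous change of coordinates. Section 5 recovers an arbitrary probability measure from its depth. Section 6 lists what remains open. Proofs are collected in the Appendix.

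## 2. Location-scale depth and its halfspaces

Throughout, $f$ is a positive, continuously differentiable probability density on $\mathbb R$, and $P$ is a Borel probability measure on $\mathbb R$. A sample is identified with its empirical measure. Put
$$\psi=-f'/f,\qquad s(\tau)=\bigl(\psi(\tau),\ \tau\psi(\tau)-1\bigr)^T .$$
The parameter $\theta=(\mu,\sigma)$ ranges over $\Pi=\mathbb R\times[0,\infty)$, and $\Pi^\circ$ denotes the part where $\sigma>0$. A real number $y$ is identified with the point $(y,0)$ on the axis. The **location-scale depth** is
$$d_f(\theta,P)=\inf_{u\ne0}P\Bigl\{y\colon u^Ts\Bigl(\frac{y-\mu}{\sigma}\Bigr)\ge0\Bigr\}\quad\text{for }\sigma>0, \tag{1}$$
and $d_f(\theta,P)=P\{\mu\}$ for $\sigma=0$. It is the tangent depth of Mizera (2002) for the negative log-likelihood. The **contour** at level $\delta$ is the set $\{\theta\colon d_f(\theta,P)\ge\delta\}$.

**Definition 1.** The density $f$ is **regular** if $1/f$ is strictly convex and the mode of $f$ is $0$.

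The position of the mode is only a normalization, since shifting $f$ by $m$ amounts to replacing $\mu$ by $\mu+m\sigma$. Densities with convex reciprocal are those of the convex measures of Borell (1975). Every log-concave $f$ whose only mode is $0$ is regular, and so are the $t$ and slash densities.

**Definition 2.** Let $f$ be regular and $r=1/|\psi|$. The **arch** of $f$ is the function $\gamma$ on $[0,1]$ such that $\gamma(0)=\gamma(1)=0$ and, for $0<t<1$, $\gamma(t)$ is the unique $\sigma>0$ with
$$\sigma\, r\Bigl(-\frac t\sigma\Bigr)+\sigma\, r\Bigl(\frac{1-t}\sigma\Bigr)=1. \tag{2}$$

Equation (2) says that, at the parameter $(t,\sigma)$, the log-likelihood gradients of the datapoints $0$ and $1$ point in opposite directions. We check in the Appendix that $\gamma$ is well defined and continuous, and that
$$\frac{\gamma(t)}{t}\ \text{decreases strictly from }\infty\text{ to }0,\qquad \frac{\gamma(t)}{1-t}\ \text{increases strictly from }0\text{ to }\infty. \tag{3}$$

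We regard $S=\mathbb R\cup\{\infty\}$ as a circle, oriented by increasing reals, with $P\{\infty\}=0$. For $a\ne b$ in $S$, the closed and open arcs running from $a$ to $b$ are written $[a,b]$ and $(a,b)$.

For real $a<b$, the **line** $\ell(a,b)=\ell(b,a)$ is the curve
$$\sigma=(b-a)\,\gamma\Bigl(\frac{\mu-a}{b-a}\Bigr),\qquad a\le\mu\le b .$$
The line $\ell(a,\infty)=\ell(\infty,a)$ is the vertical halfline $\mu=a$. A line cuts $\Pi$ into two parts. The **halfspace** $H[a,b]$ is the closed part, bounded by $\ell(a,b)$, that meets the axis in $[a,b]\cap\mathbb R$. We write $H(a,b)=H[a,b]\setminus\ell(a,b)$ for the open halfspace.

**Theorem 1.** *(i) If $f$ is regular, then for all $P$ and all $\theta\in\Pi$,*
$$d_f(\theta,P)=\inf\{P[a,b]\colon \theta\in\ell(a,b)\}=\inf\{P[a,b]\colon\theta\in H[a,b]\}.$$

*(ii) Let $f$ be any positive, continuously differentiable density, and let $\theta\in\Pi^\circ$. A family $\mathcal A$ of connected subsets of $S$ such that $d_f(\theta,P)=\inf_{A\in\mathcal A}P(A)$ for all $P$ exists if and only if $1/f$ is convex.*

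For Gaussian and $t$ densities, (2) gives $\gamma(t)=\sqrt{t(1-t)}$. The lines are then the Poincaré lines, and part (i) is Theorem 3 of Mizera and Müller (2004).

Earlier extensions went in other directions. Eppstein (2004) discussed higher-dimensional hyperbolic space and algorithms, and Müller (2005) applied likelihood depth to regression. Depths of halfspace type have also been built from a given metric (Dai and Lopez-Pintado 2023; Louvet and Paindaveine 2026), from horospheres (Jiang, Chang, and Mostajeran 2026), and from translates of a convex body (Molchanov and Nagy 2026). In these constructions the geometry is prescribed, whereas here it has to be derived from the likelihood.

## 3. The quasihyperbolic geometry of location-scale depth

Theorem 1 does not guarantee that the lines behave like straight lines: two of them may cross several times. The shape of the arch decides whether this happens. The empty set counts as connected below.

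**Theorem 2.** *Let $f$ be regular. The following are equivalent:*

*(a) $\gamma$ is concave;*

*(b) the intersection of any two lines is connected;*

*(c) for every $P$, every contour meets every line in a connected set;*

*(d) for every $P$, all contours are connected;*

*(e) for every sample of four distinct points, the set of deepest parameters is connected.*

*The following are also equivalent:*

*(a′) $\gamma$ is strictly concave;*

*(b′) any two distinct points of $\Pi$ lie on exactly one line;*

*(e′) every sample of four distinct points has a unique deepest parameter.*

Say that a line **separates** two points if they lie in its two different open halfspaces. For $\theta,\theta'\in\Pi^\circ$, define
$$\rho_f(\theta,\theta')=\iint_{a<b}1\{\ell(a,b)\text{ separates }\theta\text{ and }\theta'\}\,\frac{da\,db}{(b-a)^2}. \tag{4}$$
Measuring separating lines is Busemann's method for Hilbert's fourth problem; see Papadopoulos (2013). In the Student case, (4) is the Crofton formula for the Poincaré distance.

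**Theorem 3.** *Let $f$ be regular with strictly concave arch. Then $\rho_f$ is a metric on $\Pi^\circ$ that induces the usual topology, has compact closed balls, and is invariant under the maps $(\mu,\sigma)\mapsto(p\mu+q,p\sigma)$, $p>0$. Its complete geodesics are exactly the lines, restricted to $\Pi^\circ$. Thus $d_f$ is the halfspace depth with respect to the geodesic halfspaces of $\rho_f$.*

Planes of this kind are the quasihyperbolic planes of Busemann (1955) and Gribanova (1999). Their nonvertical geodesics are known to be homothetic convex curves; see Berestovskiĭ, Halverson, and Repovš (2011, Sec. 8). The implication from (a) to (b) is likewise a form of a classical property of such curves. What Theorems 1–3 add is that these planes arise from likelihoods, and that concavity is exactly what connected contours require.

The next criterion avoids solving (2).

**Theorem 4.** *(i) Let $f$ be regular. If $1/|\psi|$ is convex on each of $(-\infty,0)$ and $(0,\infty)$, then $\gamma$ is concave. If it is strictly convex on each, then $\gamma$ is strictly concave.*

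*(ii) The Gaussian, $t$, logistic, slash and Gumbel densities, and those proportional to $\exp(-|\tau|^p/p)$ with $p>1$, are regular and have strictly concave arches.*

*(iii) There is a symmetric, log-concave, regular $f$ for which some sample of four points has a disconnected set of deepest parameters.*

Part (ii) covers all the working densities considered by Mizera and Müller except the Laplace density, which is not differentiable. Together with Theorem 2, the following result extends parts (ii)–(iv) of their Theorem 4. The proof of the bound $1/3$ is topological, like that of the general centerpoint theorem of Mizera (2002).

**Theorem 5.** *Let $f$ be regular. For every $P$:*

*(i) all contours are closed, and those at positive levels are compact;*

*(ii) the maximal depth is attained and is at least $1/3$;*

*(iii) if $\gamma$ is strictly concave, and $P$ has connected support and no atoms, then the deepest parameter is unique.*

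## 4. Reparametrizations and the Möbius equivariance

Call $d_{f_1}$ and $d_{f_2}$ **equivalent** if some map $\Phi\colon\Pi\to\Pi$ satisfies $d_{f_1}(\theta,P)=d_{f_2}(\Phi(\theta),P)$ for all $\theta$ and $P$. In their Section 9, Mizera and Müller raised the possibility of such equivalences, prompted by the similar plots for the Student, logistic and slash depths.

**Theorem 6.** *(i) The depths of two regular densities are equivalent if and only if their arches satisfy $\gamma_2=k\gamma_1$ for some $k>0$. One can then take $\Phi(\mu,\sigma)=(\mu,k\sigma)$.*

*(ii) Every continuous function on $[0,1]$ satisfying (3) is the arch of a regular density.*

*(iii) The Student, logistic and slash depths are pairwise inequivalent.*

The Student depth becomes the bivariate halfspace depth of Tukey (1975) once both data and parameters are moved to the Klein disk. The next theorem is a converse to this fact and to the Möbius equivariance.

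**Theorem 7.** *For regular $f$, the following are equivalent:*

*(a) $\gamma(t)=k\sqrt{t(1-t)}$ for some $k>0$, that is, $d_f$ is equivalent to the Student depth;*

*(b) there is a continuous injection $\Phi\colon\Pi\to\mathbb R^2$ such that, for all $\theta$ and $P$, $d_f(\theta,P)$ is the Tukey depth of $\Phi(\theta)$ with respect to the image of $P$ under $\Phi$;*

*(c) for every real Möbius transformation $g$ and every $\theta\in\Pi^\circ$, there is $\theta'\in\Pi$ such that $d_f(\theta,P)=d_f(\theta',P\circ g^{-1})$ for all $P$ with no mass at the pole of $g$.*

Thus, outside the Student case, the properties in Section 3 cannot be obtained by a transformation to the Tukey depth.

## 5. Recovering the distribution from its depth

Mizera and Müller (2004, Sec. 7) asked whether the Student depth characterizes every probability measure. They treated empirical and atomic distributions by appealing to Struyf and Rousseeuw (1999) and Koshevoy (2002). The general case cannot be inherited from the Tukey depth, which does not characterize all distributions (Nagy 2021). Positive results for that depth need additional structure, such as the existence of all floating bodies; see Nagy, Schütt, and Werner (2019) and Laketa and Nagy (2022).

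For a compact interval $I=[a,b]\subset\mathbb R$ with $a<b$, and for a single point, put
$$D(I)=\sup_{\theta\in\ell(a,b)}d_f(\theta,P),\qquad D(\{a\})=d_f((a,0),P).$$

**Theorem 8.** *Let $f$ be regular and $\eta>0$. For every $P$ and every open $U\subset\mathbb R$,*
$$P(U)=\sup\sum_{j}D(I_j), \tag{5}$$
*where the supremum is over finite families of disjoint compact intervals in $U$ of length less than $\eta$, single points included. Consequently, for any $\sigma_0>0$, the values of $d_f(\cdot,P)$ on the strip $0\le\sigma<\sigma_0$ determine $P$.*

No concavity of the arch is needed, and $P$ may have atoms, gaps and a singular part. The values at $\sigma=0$ cannot be omitted: exchanging the weights of a two-point distribution leaves the depth on $\Pi^\circ$ unchanged.

## 6. Conclusion and open problems

For a regular working density, the location-scale depth is a halfspace depth governed by one curve, and it determines the distribution of the data. Concavity of the curve is equivalent to connectedness of all contours. Up to rescaling $\sigma$, the semicircle is the only curve that gives Möbius equivariance or a continuous reduction to the Tukey depth.

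Densities with corners, such as the Laplace density, are not covered here. They require a convention for $\psi$ at the corners, and their lines can contain vertical segments. We also have no limit distributions for the deepest parameters. By Theorem 6, the choice of a regular working density is in effect the choice of an arch, so it is natural to ask which concave arch gives the most efficient estimator at a given model.

## Appendix

The vector $s(\tau)$ is never a nonnegative multiple of $(0,1)^T$. Hence
$$s=\|s\|\,(\sin\varphi,\,-\cos\varphi)^T$$
for a continuous function $\varphi\colon\mathbb R\to(-\pi,\pi)$, which has the sign of $\psi$. Where $\psi\neq0$, put
$$\kappa(\tau)=\tau-1/\psi(\tau)=-\cot\varphi(\tau).$$
The Gaussian case of $\kappa$ appears in the Appendix of Mizera and Müller (2004).

**Lemma 1.** *(a) $\limsup_{\tau\to\infty}\varphi(\tau)=\pi$ and $\liminf_{\tau\to-\infty}\varphi(\tau)=-\pi$.*

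*(b) $1/f$ is convex if and only if $\varphi$ is nondecreasing, and strictly convex if and only if $\varphi$ is strictly increasing.*

**Proof of Lemma 1.** (a) Suppose that $\varphi(\tau)\le\varphi_0$ for all large $\tau$, where $0<\varphi_0<\pi$, and put $M=-\cot\varphi_0$. For large $\tau$, either $\psi\le0$ or $\kappa\le M$. In both cases $\psi\le1/(\tau-M)$. Then $(\tau-M)f(\tau)$ is eventually nondecreasing, which contradicts integrability. The other limit follows by reflection.

(b) Let $g=1/f$. Its tangent at $\tau$ is $T_\tau(x)=g(\tau)\,(xs_1(\tau)-s_2(\tau))$.

Suppose that $g$ is convex and $\varphi(\tau_0)=\varphi(\tau_1)$. Then $T_{\tau_1}=cT_{\tau_0}$ with $c>0$. Tangents lie below $g$, so evaluation at $\tau_0$ gives $c\le1$, and evaluation at $\tau_1$ gives $c\ge1$. Thus $g$ is affine and $\varphi$ is constant between the two points. The level sets of $\varphi$ are therefore intervals, and single points if $g$ is strictly convex. So $\varphi$ is monotone, strictly in the latter case, and (a) gives the direction.

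Conversely, let $\varphi$ be nondecreasing. For $x$ near $\tau$, the derivative of $g/T_\tau$ at $x$ has the sign of
$$g'(x)T_\tau(x)-g(x)g'(\tau)=g(x)g(\tau)\,\|s(x)\|\,\|s(\tau)\|\sin\bigl(\varphi(x)-\varphi(\tau)\bigr).$$
Hence $g\ge T_\tau$ near $\tau$. If $g$ exceeded one of its chords somewhere, the leftmost maximizer of the excess would violate this property. So $g$ is convex. If $\varphi$ is strictly increasing, then $g(x)>T_\tau(x)$ for $x\neq\tau$ near $\tau$, so $g$ has no affine piece. □

In particular, $f$ is regular exactly when $\psi(\tau)$ has the sign of $\tau$ and $\kappa$ increases strictly on both open halflines.

Let $f$ be regular. By Lemma 1, the map $\tau\mapsto s(\tau)/\|s(\tau)\|$, extended by $\infty\mapsto(0,1)^T$, is an orientation-preserving homeomorphism of $S$ onto the unit circle. Let $\iota$ be the involution of $S$ that corresponds to the antipodal map. It exchanges $0$ and $\infty$. The function $h(x)=\iota(-x)$ is a decreasing homeomorphism of $(0,\infty)$, determined by
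$$\kappa(h(x))=\kappa(-x). \tag{6}$$

Let $G(t,\sigma)$ be the left side of (2). Then
$$G(t,\sigma)-1=\sigma\bigl[\kappa(-t/\sigma)-\kappa((1-t)/\sigma)\bigr],$$
and the bracket increases strictly from $-\infty$ to $\infty$ as $\sigma$ increases. So $\gamma$ is well defined, and for $0<t<1$, $\sigma>0$,
$$\sigma\le\gamma(t)\iff G(t,\sigma)\le1\iff h(t/\sigma)\le(1-t)/\sigma, \tag{7}$$
with equalities corresponding. The graph of $\gamma$ is thus parametrized by $t=x/(x+h(x))$ and $\gamma=1/(x+h(x))$, $x>0$. This proves continuity and (3).

For $\theta\in\Pi^\circ$, put $\iota_\theta y=\mu+\sigma\iota((y-\mu)/\sigma)$, and call the arcs $[y,\iota_\theta y]$ the **$\theta$-arcs**. Under the map that sends $y$ to the direction of $s((y-\mu)/\sigma)$, they are the preimages of closed semicircles. So (1) reads
$$d_f(\theta,P)=\inf_{y\in S}P[y,\iota_\theta y]. \tag{8}$$
Let $\alpha_\theta(a,b)\in(0,2\pi)$ be the length of the image of $[a,b]$ under the same map. It is continuous in $(\theta,a,b)$, increases strictly with the arc, and satisfies $\alpha_\theta(a,b)+\alpha_\theta(b,a)=2\pi$.

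**Lemma 2.** *Let $f$ be regular.*

*(a) A point $\theta\in\Pi^\circ$ lies in $\ell(a,b)$, $H(a,b)$ or $H(b,a)$ according as $\alpha_\theta(a,b)$ is equal to, greater than or less than $\pi$. Thus $\theta\in\ell(a,b)$ if and only if $\iota_\theta a=b$, and $\theta\in H(a,b)$ if and only if $(a,b)$ contains a $\theta$-arc.*

*(b) If $[a,b]\subset(a',b')$, then $H[a,b]\subset H(a',b')$.*

*(c) Two distinct lines that meet in $\Pi^\circ$ have four distinct endpoints, which alternate on $S$.*

*(d) Any two points of $\Pi$ lie on a line.*

**Proof of Lemma 2.** For real $a<b$, the inequality $\alpha_\theta(a,b)\ge\pi$ means that $a<\iota_\theta a\le b$. Equivalently, $a<\mu<b$ and $h((\mu-a)/\sigma)\le(b-\mu)/\sigma$. By (7), this says that $\theta\in H[a,b]$, with equality exactly on $\ell(a,b)$. For $b=\infty$, use the fact that $[\mu,\infty]$ is a $\theta$-arc. Passing to complementary arcs completes (a).

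Part (b) follows from (a) in $\Pi^\circ$ and is obvious on the axis. Part (c) holds because distinct antipodal pairs alternate.

In (d), two points on the axis are joined by definition. A point $y$ on the axis is joined to $\theta\in\Pi^\circ$ by $\ell(y,\iota_\theta y)$. For $\theta,\theta'\in\Pi^\circ$, the continuous function $y\mapsto\alpha_{\theta'}(y,\iota_\theta y)-\pi$ changes sign when $y$ is replaced by $\iota_\theta y$. It therefore has a zero, which gives a line through both points. □

**Proof of Theorem 1.** (i) For $\theta\in\Pi^\circ$, the first equality follows from (8) and Lemma 2(a). The second holds because $[a,b]$ contains a $\theta$-arc whenever $\theta\in H[a,b]$. For $\theta=(\mu,0)$, all the arcs involved contain $\mu$, and $P[\mu,b]\to P\{\mu\}$ as $b\downarrow\mu$.

(ii) We may take $\mu=0$, $\sigma=1$. If $1/f$ is convex, then $\varphi$ is monotone. Each set $\{u^Ts\ge0\}$ is then an interval or the complement of one. Adding $\infty$ where necessary gives the family $\mathcal A$.

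If $1/f$ is not convex, there are $\tau'<\tau''$ with $\varphi(\tau')>\varphi(\tau'')$. Choose $\beta\ne0$ and $0<\varepsilon<\pi/2$ such that $\varphi(\tau'')<\beta-\varepsilon<\beta+\varepsilon<\varphi(\tau')$. By Lemma 1(a) and continuity, there are $\tau_1<\tau_2<\tau_3<\tau_4$ at which $\varphi$ equals $\beta-\varepsilon$, $\beta+\varepsilon$, $\beta-\varepsilon$, $\beta+\varepsilon$, respectively. There is also $\tau_5$ with $\varphi(\tau_5)\equiv\beta+\pi$ modulo $2\pi$.

The sample $\{\tau_1,\tau_3,\tau_5\}$ gives two directions that are not opposite, so the depth is zero. If $\mathcal A$ exists, some $A\in\mathcal A$ therefore misses this sample. Adding either $\tau_2$ or $\tau_4$ gives three directions that lie in no open halfplane bounded by a straight line through the origin, so the depth becomes positive. Hence $A$ contains $\tau_2$ and $\tau_4$. Being connected, it contains $\tau_1$ or $\tau_3$, a contradiction. □

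**Lemma 3.** *Let $f$ be regular. For a sample of two distinct points $a,b$, the depth is $1/2$ on $\ell(a,b)$ and $0$ elsewhere. For a sample $a<a'<b<b'$, the set of deepest parameters is $\ell(a,b)\cap\ell(a',b')$.*

**Proof of Lemma 3.** Let $\theta\in\Pi^\circ$. If $\theta\in\ell(a,b)$, every $\theta$-arc contains at least one of $a,b$, and all but two contain exactly one. Otherwise, some $\theta$-arc lies in $(a,b)$ or in $(b,a)$. This proves the first claim, the case $\sigma=0$ being trivial.

For four points, the same observations give depth $1/2$ on $\ell(a,b)\cap\ell(a',b')$ and at most $1/4$ elsewhere. The two graphs do meet, by the intermediate value theorem. □

**Proof of Theorem 2.** By Lemma 2(c), two distinct lines share at most one point unless their endpoints are real and satisfy $a<a'<b<b'$. Lemmas 2(d) and 3 therefore give (b)$\iff$(e) and (b′)$\iff$(e′).

*Coordinates.* For such a pair of lines, we may take $a=0$, $b=1$. The increasing affine map that sends $0,1$ to $a',b'$ moves both points to the right. So it has a fixed point $m\notin[0,1]$, or it is a translation, in which case we put $m=\infty$. Introduce the coordinates
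$$(w,v)=\begin{cases}\bigl(\log(\mu-m),\ \sigma/(\mu-m)\bigr),&m<0,\\ \bigl(-\log(m-\mu),\ \sigma/(m-\mu)\bigr),&1<m<\infty,\\ (\mu,\sigma),&m=\infty.\end{cases}$$
In them, $\ell(0,1)$ is the graph of a continuous function $V$ on a compact interval, zero at the ends and positive inside. The second line is the graph of $V(w-c)$ for some $c>0$. Conversely, every $m$ and $c$ give a line in this way. The intersection of the two lines is homeomorphic to the zero set $Z$ of
$$\Delta(w)=V(w)-V(w-c),$$
taken where both terms are defined.

*(a)$\Rightarrow$(b) and (a′)$\Rightarrow$(b′).* For a constant $v$, the sign of $V-v$ is that of $\gamma$ minus an affine function of $t$. If $\gamma$ is concave, the sets $\{V\ge v\}$ are therefore intervals, and each value below the maximum is taken at most twice. Thus $V$ increases strictly up to some $p$, is constant on an interval $[p,q]$, and then decreases strictly. If $\gamma$ is strictly concave, then $p=q$.

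All zeros of $\Delta$ lie in $[p,q+c]$. There $\Delta$ is nonincreasing, and strictly decreasing if $p=q$. So $Z$ is connected, and has at most one point in the strict case.

*(b)$\Rightarrow$(a) and (b′)$\Rightarrow$(a′).* For $m\in[0,1]$, (3) implies that $\gamma(t)/|t-m|$ is strictly monotone on each side of $m$. Hence a Euclidean straight line through two points of the arch in $\Pi^\circ$ is horizontal or meets the axis outside $[0,1]$. In the coordinates attached to the corresponding $m$, it has the form $v=\text{const}$.

If $\gamma$ is not concave, apply this to a chord that passes above some point of the arch. We obtain interior points $w_1<w_2<w_3$ with $V(w_2)<V(w_1)=V(w_3)$. Also $V(w_0)=0$ at the left end $w_0$. For small $c$, telescoping and continuity show that $\Delta$ takes a positive value in $[w_0+c,w_1]$, a negative value in $[w_1+c,w_2]$, and a positive value in $[w_2+c,w_3]$. So $Z$ is disconnected.

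If $\gamma$ is concave but has an affine piece, then for a suitable $m$ the function $V$ is constant on an interval. For small $c$, the set $Z$ then contains an interval.

*(b)$\Rightarrow$(c).* Suppose that $\theta$ lies between $\theta_0$ and $\theta_1$ on a line $L$, that $\theta_0,\theta_1$ have depth at least $\delta$, and that $d_f(\theta,P)<\delta$. By Theorem 1, $\theta\in H[a,b]$ for an arc with $P[a,b]<\delta$. After a slight enlargement of the arc, $\theta\in H(a,b)$ and still $P[a,b]<\delta$. Theorem 1 gives $\theta_0,\theta_1\notin H[a,b]$. So $L$ meets $\ell(a,b)$ on both sides of $\theta$ but not at $\theta$, contrary to (b).

Finally, (c)$\Rightarrow$(d) follows from Lemma 2(d), and (d)$\Rightarrow$(e) is immediate. □

Under (b′), Lemma 2(c) shows that two distinct lines through a point of $\Pi^\circ$ *cross* there: each passes from one open halfspace of the other into the opposite one.

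**Proof of Theorem 3.** Let $\Lambda$ be the measure in (4). It is invariant under increasing affine maps, so $\rho_f$ is invariant. The lines through a given point form a $\Lambda$-null set. Hence $\rho_f(\theta,\theta')$ is the $\Lambda$-integral of $|1\{\theta\in H(a,b)\}-1\{\theta'\in H(a,b)\}|$.

With $a=\tan(\xi/2)$ and $b=\tan(\xi')$ replaced by the symmetric parametrization $a=\tan(\xi/2)$, $b=\tan(\xi'/2)$, the density of $\Lambda$ is $1/\{4\sin^2((\xi-\xi')/2)\}$. If a line separates $\theta$ and $\theta'$, one of its two arcs contains a $\theta$-arc and the other a $\theta'$-arc. For $\theta,\theta'$ in a compact subset of $\Pi^\circ$, its endpoints are therefore uniformly apart on the circle. So $\rho_f$ is finite, and it is continuous by dominated convergence.

Distinct points are separated by a vertical line or by a suitably scaled arch. Separation is an open condition on the endpoints, so $\rho_f$ is positive off the diagonal. Moreover,
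$$\rho_f(\theta,\theta')+\rho_f(\theta',\theta'')-\rho_f(\theta,\theta'')=2\Lambda\{\text{lines separating }\theta'\text{ from both }\theta\text{ and }\theta''\}. \tag{9}$$
Thus $\rho_f$ is a metric.

Fix $\theta$. If $\theta'\to(y,0)$, every line with $a<y<b$ and $b-a$ below a fixed small bound eventually separates $\theta'$ from $\theta$. If $\theta'$ leaves every bounded set, the same is true of every line with $a<-M$ and $b>M$, for a fixed large $M$. Both families have infinite measure, so $\rho_f(\theta,\theta')\to\infty$ by Fatou's lemma. Closed balls are therefore compact in the usual topology. Together with continuity, this shows that the two topologies agree.

Let $\theta\ne\theta''$ lie on $\ell(a,b)$. If $\theta'$ lies between them on this line, the set in (9) is empty by (b′). If $\theta'$ is off the line, say in $H(a,b)$, a slight shrinking of $[a,b]$ gives a line in that set. If $\theta'$ is on the line but outside the segment, take another line through a point strictly between $\theta'$ and the segment; it belongs to the set because the lines cross. In the last two cases the set has positive measure, by openness.

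So the left side of (9) vanishes exactly when $\theta'$ lies on the segment. Since both ends of a line are at infinite distance, each line is an isometric copy of $\mathbb R$, and there are no other such copies. □

**Proof of Theorem 4.** (i) Both terms of $G(t,\sigma)$ are perspectives of convex functions, composed with affine maps. So $G$ is convex for $0<t<1$, $\sigma>0$. By (7), the region under the arch is convex.

The perspective of a strictly convex function is strictly convex along any segment on which the ratio of its arguments is not constant. By (3), $t/\sigma$ is not constant along a chord joining two points of the arch in $\Pi^\circ$. In the strict case, $G<1$ inside every such chord, so $\gamma$ is strictly concave.

(ii) The power exponential densities (including the Gaussian), the logistic and the Gumbel are log-concave with only mode $0$, hence regular. Their functions $r$ are, respectively,
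$$|\tau|^{1-p},\qquad \coth(|\tau|/2),\qquad (e^{|\tau|}-1)^{-1}+1\{\tau>0\}.$$
For the $t$ density with $\nu>0$ degrees of freedom, $\kappa=\nu(\tau-1/\tau)/(\nu+1)$ gives regularity, and $r=(|\tau|+\nu/|\tau|)/(\nu+1)$. All these $r$ are strictly convex on both halflines.

The slash density is proportional to $(1-e^{-z})/z$, where $z=\tau^2/2$. By symmetry, it suffices to consider $\tau>0$. There
$$r=\frac\tau2+\frac2N,\qquad \kappa=\frac\tau2-\frac2N,\qquad N(\tau)=\tau E(z),\qquad E(z)=2\int_0^1(1-v)e^{vz}\,dv. \tag{10}$$
Since $N$ increases, $f$ is regular. With derivatives of $N$ taken in $\tau$ and those of $E$ in $z$,
$$N^3(1/N)''=2N'^2-NN''=2E^2+2zEE'+4z^2(2E'^2-EE'').$$
A nonnegative random variable with a log-concave density has second moment at most twice its squared mean (Karlin, Proschan, and Barlow 1961). For the density proportional to $(1-v)e^{vz}$ on $[0,1]$, this says that $EE''\le2E'^2$. Hence $r''>0$.

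(iii) Let $\psi$ be odd and equal to $\tau$ on $[0,2]$, to $2$ on $[2,3]$, and to $\tau-1$ on $[3,\infty)$. The corresponding density is symmetric, log-concave and regular. At $\tau=3$, the derivative $\kappa'=1+\psi'/\psi^2$ jumps from $1$ to $5/4$.

By (6), $h(x_0)=3$ for the $x_0\in(0,1)$ with $1/x_0-x_0=5/2$. The left derivative of $h$ at $x_0$ is $-\frac45(1+x_0^{-2})$, and the right derivative is $-(1+x_0^{-2})$. So $h$ is not convex.

The map $(t,\sigma)\mapsto(t/\sigma,(1-t)/\sigma)$ takes segments to segments. By (7), it takes the region under the arch onto the epigraph of $h$. Hence $\gamma$ is not concave, and Theorem 2 applies. □

**Proof of Theorem 5.** (i) By Theorem 1 and Lemma 2(b), the set $\{d_f<\delta\}$ is the union of the open halfspaces $H(a,b)$ with $P[a,b]<\delta$. So contours are closed. For $\delta>0$ and large $M$, the arc $[M,-M]$ through $\infty$ has mass less than $\delta$. The contour then lies in the compact set $H[-M,M]$.

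(ii) By (i), it suffices to find a point of depth at least $1/3$. An atom of mass at least $1/3$ is such a point, so assume there is none.

For a unit vector $u$, let $Q(\theta,u)$ be the probability in (1), and call $u$ *light at $\theta$* if $Q(\theta,u)<1/3$. The light vectors form an open subset of the unit circle. Their convex hull does not contain $0$. Otherwise, by Carathéodory's theorem, at most three halfplanes $\{x\colon u^Tx\ge0\}$ with light $u$ would cover $\mathbb R^2$, giving $P(\mathbb R)<1$.

The vectors $(1,0)$ and $(-1,0)$ correspond to the halflines $y\ge\mu$ and $y\le\mu$. The vector $(0,-1)$ corresponds to an interval $[\mu+\sigma\tau_-,\mu+\sigma\tau_+]$ with fixed $\tau_-<0<\tau_+$, and $(0,1)$ to the complementary closed arc. Hence there is a rectangle $R=[-M,M]\times[\sigma_1,\sigma_2]\subset\Pi^\circ$ whose outer normal is light at every point of each side. To obtain it, take $M$ large, then $\sigma_2$ large and $\sigma_1$ small. The last choice uses compactness and the assumption on atoms.

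Suppose that the depth is less than $1/3$ throughout $R$, and put
$$W(\theta)=\int_{\|u\|=1}\bigl(\tfrac13-Q(\theta,u)\bigr)_+\,u\,du .$$
For fixed $\theta$ and all but countably many $u$, the endpoints of the corresponding arc are not atoms. So $W$ is continuous by dominated convergence.

By Brouwer's theorem, some $\theta\in R$ is the point of $R$ nearest to $\theta-W(\theta)$. Then $-W(\theta)$ is a nonnegative combination, possibly zero, of the outer normals at $\theta$. Thus $0$ is the barycenter of a nonzero finite measure carried by the vectors light at $\theta$. It lies in their convex hull, a contradiction.

(iii) Let $\delta$ be the maximal depth. The deepest points lie in $\Pi^\circ$, and $P[y,\iota_\theta y]$ is continuous in $(\theta,y)$. We first show that
$$P[a,b]>\delta\quad\text{whenever }H(a,b)\text{ contains a deepest point }\theta^*. \tag{11}$$
Indeed, $(a,b)$ contains a $\theta^*$-arc $B$, and $\delta\le P(B)\le1-\delta$. The support is an interval with mass both inside and outside $B$, so an endpoint of $B$ is interior to it. Hence $P[a,b]>P(B)$.

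Suppose that $\theta_0\ne\theta_1$ are deepest, and let $\theta$ lie strictly between them on their line $\ell(a,b)$. By Theorem 2(c), $\theta$ is deepest. Every other line through $\theta$ separates $\theta_0$ and $\theta_1$. By (11), all $\theta$-arcs other than $[a,b]$ and $[b,a]$ have mass greater than $\delta$. Thus $\delta<1/2$, and one of the two exceptional arcs, say $[b,a]$, also has mass greater than $\delta$.

Fix a real $z\in(b,a)$, and an open neighborhood $J$ of $a$ such that $z\notin[y,\iota_\theta y]$ for all $y\in J$. Let $\theta'$ lie strictly between $\theta$ and $z$ on the line joining them. For $y\in J$, this piece of the line lies in $H(\iota_\theta y,y)$. Therefore $\iota_\theta y\in(y,\iota_{\theta'}y)$, which means that $\theta\in H(y,\iota_{\theta'}y)$. By (11), $P[y,\iota_{\theta'}y]>\delta$.

If $\theta'$ is close to $\theta$, the same inequality holds for all $y\notin J$, by continuity and compactness. The infimum in (8) is attained, so $d_f(\theta',P)>\delta$, a contradiction. □

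**Proof of Theorem 6.** (i) Suppose that the depths are equivalent, and let $\theta'=\Phi(0,1)$. With respect to a point mass, every point of $\Pi^\circ$ has depth zero, whereas the atom itself has depth one. Hence $\theta'\in\Pi^\circ$.

By the two-point case of Lemma 3 and continuity, the involution $\iota$ of $f_1$ equals the involution $\iota_{\theta'}$ of $f_2$. Evaluation at $\infty$ gives $\theta'=(0,k)$ for some $k>0$. Thus
$$h_1(x)=k\,h_2(x/k), \tag{12}$$
which by (7) is the same as $\gamma_2=k\gamma_1$. Conversely, under (12) the $(\mu,\sigma)$-arcs of $f_1$ are the $(\mu,k\sigma)$-arcs of $f_2$, and (8) applies.

(ii) By (3), the formula $h(t/\gamma(t))=(1-t)/\gamma(t)$ defines a decreasing homeomorphism of $(0,\infty)$. Put $\iota(-x)=h(x)$ and $\iota(h(x))=-x$, and define
$$\psi(\tau)=\frac{2}{\tau-\iota(\tau)}\quad(\tau\neq0),\qquad\psi(0)=0 .$$
This function is continuous, has the sign of $\tau$, and satisfies $\tau\psi(\tau)\to2$ as $|\tau|\to\infty$. So $\exp(-\int_0^\tau\psi)$ can be normalized to a density. For this density, $\kappa(\tau)=(\tau+\iota(\tau))/2$ increases strictly on both halflines and satisfies (6). The density is therefore regular, with arch $\gamma$.

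(iii) For symmetric $f$, (6) reads $\kappa(h(x))=-\kappa(x)$. For the Student depth, $1/h(x)=x$.

For the logistic density, $\kappa(\tau)=\tau-1+o(1)$ as $\tau\to\infty$, and $\kappa(\tau)=-2/\tau+O(\tau)$ as $\tau\to0$. For the slash density, (10) gives $\kappa(\tau)=\tau/2+o(1/\tau)$ and $\kappa(\tau)=-2/\tau+5\tau/6+O(\tau^3)$, respectively. Hence, as $x\to\infty$,
$$\frac1{h(x)}=\frac x2-\frac12+o(1)\quad\text{(logistic)},\qquad \frac1{h(x)}=\frac x4+\frac5{3x}+o\Bigl(\frac1x\Bigr)\quad\text{(slash)}.$$
Relation (12) preserves both the exact linearity of $1/h$ and the vanishing of its constant term at infinity. So it fails for each of the three pairs. □

**Proof of Theorem 7.** By (7), condition (a) says that $xh(x)$ is constant.

*(a)$\Rightarrow$(b), (c).* By Theorem 6, we may assume that $d_f$ is the Student depth. Then (c) is Theorem 5 of Mizera and Müller (2004). For (b), take the parabolic form of their Klein model, $\Phi(\mu,\sigma)=(\mu,\mu^2+\sigma^2)$. It maps the axis to a parabola and the lines to its chords and vertical rays, so Theorem 1 gives (b).

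*(c)$\Rightarrow$(a).* Let $g$ be an orientation-preserving Möbius transformation. As in the proof of Theorem 6(i), two-point samples show that $g\iota g^{-1}=\iota_{\theta'}$ for some $\theta'\in\Pi^\circ$. That is, $g\iota g^{-1}=A\iota A^{-1}$ for an increasing affine map $A$.

So $A^{-1}g$ belongs to the group $K$ of orientation-preserving Möbius transformations that commute with $\iota$. Since $g$ can send any given point to $\infty$, the group $K$ is transitive on $S$.

An element of $K$ that fixes $\infty$ also fixes $\iota(\infty)=0$. It is thus a dilation by some $c>0$ with $h(cx)=ch(x)$, and $c=1$ because $h$ decreases. By transitivity, no element of $K$ other than the identity has a fixed point on $S$; that is, all such elements are elliptic.

A subgroup of $\mathrm{PSL}_2(\mathbb R)$ with this property has a common fixed point in the upper halfplane (Katok 1992, Sec. 2.4). So $K$ consists of rotations about that point and is abelian. Now $\iota$ agrees with some element of $K$ at one point of $S$. Both commute with the transitive group $K$, so they agree everywhere. Thus $\iota$ is a Möbius transformation exchanging $0$ and $\infty$, and $xh(x)$ is constant.

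*(b)$\Rightarrow$(a).* For real $a\neq b$, Lemma 3 shows that $\ell(a,b)$ is the preimage under $\Phi$ of the segment joining $\Phi(a)$ and $\Phi(b)$. In particular, no three points of $\Phi(\mathbb R)$ are collinear. By invariance of domain, $\Phi$ maps $\Pi^\circ$ homeomorphically onto a connected open set $\Omega$.

Suppose that $\theta\in\Pi^\circ$ and that $\Phi(\theta)$ is collinear with $\Phi(a)$ and $\Phi(b)$. One of $a,b$, say $a$, differs from $\mu$. Then $\Phi(\theta)$ lies inside the segment from $\Phi(a)$ to $\Phi(\iota_\theta a)$. This forces $\iota_\theta a=b$, so $\theta\in\ell(a,b)$. Consequently, three points of $\Pi^\circ$, the first two with different $\mu$, lie on one line exactly when their images are collinear.

Let $A(\mu,\sigma)=(p\mu+q,p\sigma)$ with $p>0$. The homeomorphism $\Phi A\Phi^{-1}$ of $\Omega$ preserves the collinearity of these triples, and hence of all triples by continuity. We now use the local fundamental theorem of projective geometry (Shiffman 1995): a continuous injection of a connected open subset of the real projective plane into that plane, which preserves collinearity, is the restriction of a projective transformation.

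We obtain a homomorphism $A\mapsto R(A)$ into $\mathrm{PGL}_3(\mathbb R)\cong\mathrm{SL}_3(\mathbb R)$. It is continuous, since a projective map depends continuously on the images of four points in general position. By continuity of $\Phi$, the identity $R(A)\Phi=\Phi A$ holds on all of $\Pi$.

Translation by $y$ is therefore represented by $e^{yB}$ for some matrix $B$. Conjugation by the dilation with factor $2$ shows that $B$ is similar to $2B$, so $B^3=0$. Hence $\Phi(y)$ has homogeneous coordinates $v+yBv+y^2B^2v/2$ for some vector $v$. The three coefficient vectors are independent because $\Phi(\mathbb R)$ is not collinear. In the basis they form, $\Phi(y)=[1:y:y^2]$.

Write $\Phi(0,1)=[p_0:p_1:p_2]$. This point is collinear with $\Phi(-x)$ and $\Phi(h(x))$, so
$$p_2-(h(x)-x)\,p_1-xh(x)\,p_0=0\qquad\text{for all }x>0 .$$
Dividing by $x$ and letting $x\to\infty$ gives $p_1=0$. Then $p_0\ne0$ and $xh(x)=p_2/p_0$. □

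**Proof of Theorem 8.** By Theorem 1, $D(I)\le P(I)$. So the right side of (5) is at most $P(U)$.

Fix $0<\varepsilon<1$. Call a compact interval $I$ *good* if its length is less than $\eta$ and $D(I)\ge(1-\varepsilon)P(I)$. Single points are good. Let $X$ be the set of $x$ that are not atoms and satisfy $P(x-\lambda,x)>0$ and $P(x,x+\lambda)>0$ for all $\lambda>0$. A point of the support outside $X$ is an atom or one of the countably many endpoints of gaps. So $X$ and the atoms together carry all the mass.

*Step 1. Every $x\in X$ is interior to arbitrarily short good intervals.* For all sufficiently small $\lambda<\eta/2$, the number
$$m_0=\min\{P(-\infty,x-\lambda],\ P(x-\lambda,x),\ P(x,x+\lambda),\ P[x+\lambda,\infty)\}$$
is positive. Let $v_0$ be the fixed point of $h$, and take $\theta=(x,\sigma)$ with $0<\sigma v_0<\lambda$. The $\theta$-arcs are the two halflines from $x$, the intervals
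$$I_v=[x-\sigma v,\ x+\sigma h(v)],\qquad v>0,$$
and the closed arcs complementary to these intervals.

One of $v$ and $h(v)$ is at most $v_0$, so every complementary arc has mass at least $m_0$. So do the two halflines, and so does every $I_v$ not contained in $(x-\lambda,x+\lambda)$.

One of $v$ and $h(v)$ is at least $v_0$, so every $I_v$ contains $[x-\sigma v_0,x]$ or $[x,x+\sigma v_0]$. Hence $d_f(\theta,P)>0$. On the other hand, $d_f(\theta,P)\le P(I_{v_0})\to0$ as $\sigma\to0$.

Choose $\sigma$ so that $d_f(\theta,P)<(1-\varepsilon)m_0$. By (8), some $\theta$-arc has mass at most $d_f(\theta,P)/(1-\varepsilon)<m_0$. It must be an interval $I_v\subset(x-\lambda,x+\lambda)$. Its line passes through $\theta$, so
$$D(I_v)\ge d_f(\theta,P)\ge(1-\varepsilon)P(I_v).$$

*Step 2. Every open $U$ contains finitely many disjoint good intervals of total mass at least $P(U)/4$.* This is the classical Vitali argument on the line. If the atoms in $U$ carry more than $P(U)/4$, finitely many of them suffice. Otherwise, choose a compact subset of $X\cap U$ with mass at least $P(U)/2$. By Step 1, finitely many good intervals contained in $U$ cover it.

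Take a minimal subcover and order it by left endpoints. The intervals numbered $j$ and $j+2$ are disjoint, since otherwise the one between them would be redundant. So the odd-numbered and the even-numbered intervals each form a disjoint family. One of the two families has mass at least $P(U)/4$.

*Step 3.* Remove the chosen intervals from $U$ and apply Step 2 to the remaining open set. After $n$ rounds, we have finitely many disjoint good intervals $I_j\subset U$ with
$$\sum_jD(I_j)\ge(1-\varepsilon)\bigl(1-(3/4)^n\bigr)P(U).$$
Letting $n\to\infty$ and $\varepsilon\to0$ proves (5).

The lines used in (5) have height less than $\eta\max\gamma$, and a probability measure is determined by its values on open sets. This gives the last assertion. □
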